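# A Short Regret Proof for Safe Linear MDPs in Non-Convex Feature Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

When Reinforcement Learning (RL) must respect an unknown constraint at every step, value functions are maxima over safe sets estimated from data, and the usual covering argument does not apply. Roknilamouki et al. (2025) overcame this obstacle for linear MDPs. Their algorithm NCS-LSVI is safe with high probability and has regret $\tilde{\mathcal O}\big((1+\frac1\tau)\sqrt{\log(\frac1\tau)d^3H^4K}\big)$ under star-convexity, and also under their Local Point Assumption after an exploration phase. Here $d$ is the feature dimension, $H$ the horizon, $K$ the number of episodes, and $\tau$ the safety threshold. We give one short proof of both results for the same algorithm. It rests on an exact identity: *the estimated safe set is the image of the true safe set under an explicit radial retraction*. Each value function is therefore a maximum over a fixed set, and it can be covered as in unconstrained RL. The same identity gives optimism. Our bound implies both original bounds, including their numerical constants, and does not need the factor $\sqrt{\log(1/\tau)}$.

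## 1. Introduction

Safe RL with instantaneous hard constraints asks an agent to learn a good policy without ever taking an action whose cost exceeds a threshold. Since the cost is unknown, the agent acts within a conservative estimate of the safe set and revises that estimate as data arrive.

Amani et al. (2021) introduced this strategy for linear MDPs with star-convex feature sets. Roknilamouki et al. (2025) found a gap in its analysis: the covering bound of Jin et al. (2020) concerns maxima over a fixed action set, whereas the estimated safe set is random. They closed the gap with their Objective–Constraint Decomposition (OCD) and extended the guarantee to a class of non-star-convex sets. We know of no other proof of their theorems.

OCD compares two constrained maximization problems through a third one, transporting maximizers between two perturbed feasible sets. Under the Local Point Assumption, this takes a case analysis and a restriction on the size of the perturbation. Optimism is proved by a further rescaling argument. Both arguments are carried out separately for each geometry.

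Our **main contribution** is a proof in which perturbed feasible sets are never compared. Put the known safe feature at the origin, and let $u$ be the algorithm's upper confidence bound on the cost. We show that

$$
\text{estimated safe set}=\rho(\text{true safe set}),\qquad \rho(x)=\frac{x}{\max\{1,u(x)/\tau\}}.
$$

The true safe set is unknown, but it is deterministic, which is all that a covering argument needs. Substituting $\rho$ moves the randomness into the objective, where it enters in a Lipschitz way. Applying $\rho$ to the optimal action gives optimism. This identity replaces the four rescaling lemmas of the original proof (Lemmas C.3, C.7, D.5 and E.3 of its arXiv version), together with OCD itself.

As a **second simplification**, we note that the regret bound is trivial unless every scale in the problem, including $1/\tau$, is at most $K$. One net of size $K^{O(d^2)}$ then suffices. This gives an explicit bonus constant and removes $\log(1/\tau)$.

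We use no lemma from Roknilamouki et al. (2025). The probabilistic inputs are a self-normalized inequality, the matrix Chernoff bound, and the Azuma–Hoeffding inequality.

**Other related works.** Radial scaling is a familiar tool in safe bandits and optimization. Appendix A credits it and the other ideas we borrow.

## 2. Problem formulation

Consider an episodic constrained MDP $(\mathcal S,\mathcal A,H,\mathbb P,r,c)$ with $r_h,c_h\in[0,1]$, played for $K$ episodes from a fixed state $s_1$. After taking $a_h^k$ at $s_h^k$, the agent observes $s_{h+1}^k\sim\mathbb P_h(\cdot\mid s_h^k,a_h^k)$ and

$$
\hat r_h^k=r_h(s_h^k,a_h^k)+\eta_h^k,\qquad \hat c_h^k=c_h(s_h^k,a_h^k)+\zeta_h^k .
$$

Each noise is centered and $\sigma$-sub-Gaussian given the history through the choice of $a_h^k$.

**Instantaneous hard constraint.** Every action must lie in $\mathcal A_h^{\rm safe}(s)=\{a:c_h(s,a)\le\tau\}$. The threshold $\tau\in(0,1]$ is known. For larger $\tau$ the constraint is vacuous and $\sqrt{\log(1/\tau)}$ is undefined.

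**Performance metric.** Write $\mathbb P_hV(s,a)=\mathbb E_{s'\sim\mathbb P_h(\cdot|s,a)}V(s')$. Let $V_h^\pi$ be the expected reward of policy $\pi$ from step $h$ onward, with $V_{H+1}^\pi=0$, and let $Q_h^\pi=r_h+\mathbb P_hV_{h+1}^\pi$. If $\pi^*$ is an optimal safe deterministic policy and $\pi^k$ is played in episode $k$, then

$$
\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^{\pi^*}(s_1)-V_1^{\pi^k}(s_1)\big).
$$

**Assumption 2.1 (Linear MDP).** There are a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le L\le1$, unknown vectors $\theta_h^*,\gamma_h^*$, and unknown $d$-tuples of measures $\mu_h$ such that

$$
\mathbb P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle,\qquad r_h=\langle\phi,\theta_h^*\rangle,\qquad c_h=\langle\phi,\gamma_h^*\rangle .
$$

The norms $\|\mu_h(\mathcal S)\|$, $\|\theta_h^*\|$ and $\|\gamma_h^*\|$ are at most $\sqrt d$.

If signed measures are allowed, the first bound refers to their total variations. Thus $\|\int V\,d\mu_h\|\le\sqrt d\,\|V\|_\infty$, as the original analysis also requires.

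**Assumption 2.2 (Initial safe action).** Each state $s$ has a known action $a_s^0$ with $c_h(s,a_s^0)=0$ for all $h$.

Transition probabilities have total mass one, so all features lie in the hyperplane $\mathcal H=\{v:\langle v,\mu_1(\mathcal S)\rangle=1\}$. In particular, $L\ge d^{-1/2}$. If $d=1$, all features coincide, so every policy is safe and optimal. We therefore take $d\ge2$.

**Notations.** Let $\phi_s^0=\phi(s,a_s^0)$. The *offset* of an action is $x(s,a)=\phi(s,a)-\phi_s^0$, and $X(s)$ is the set of offsets at $s$. Offsets have norm at most $2L$ and lie in the $(d-1)$-dimensional subspace $U$ parallel to $\mathcal H$.

For $x\in\mathbb R^d$, put $c_h(x)=\langle x,\gamma_h^*\rangle$. Then $c_h(s,a)=c_h(x(s,a))$, and the safe offsets form the set

$$
X_h^{\rm safe}(s)=\{x\in X(s):c_h(x)\le\tau\}.
$$

We write $\|v\|_A=\sqrt{v^\top Av}$ and use the operator norm for matrices. As in the original work, functions are assumed measurable and the maxima defining policies are assumed attained.

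## 3. Non-Convex Feature Spaces

In terms of offsets, the two geometric conditions of Roknilamouki et al. (2025) read as follows.

**Assumption 3.1 (Star-convexity).** If $x\in X(s)$ and $\alpha\in[0,1]$, then $\alpha x\in X(s)$.

**Assumption 3.2 (Local Point Assumption).** There are $\epsilon\in(0,\tau/\sqrt d)$ and $\iota\in(0,\tau)$ such that, for all $s$ and $h$:

- (a) every $x\in U$ with $\|x\|\le\epsilon$ belongs to $X(s)$;
- (b) if $x\in X(s)$ and $\tau-\iota\le c_h(x)\le\tau$, then $\alpha x\in X(s)$ for all $\alpha\in[\frac{\tau-\iota}{c_h(x)},1]$.

**Comparison.** Star-convexity allows a safe offset to be shrunk by any amount. Condition (b) allows it to be shrunk as long as its cost stays at least $\tau-\iota$.

## 4. Our Approach

We analyze NCS-LSVI with its original choices $\lambda=1$ and $\nu=2/\tau$ substituted. Abbreviate $\phi_h^i=\phi(s_h^i,a_h^i)$ and $x_h^i=x(s_h^i,a_h^i)$.

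**Pure safe exploration.** In episodes $k\le K'$, the agent draws each offset uniformly from $\{x\in U:\|x\|=\epsilon\}$, independently of the past, and plays a corresponding action. Its cost is at most $\epsilon\sqrt d<\tau$.

**Safe-set estimation.** Define

$$
\Gamma_h^k=I+\sum_{i<k}x_h^i(x_h^i)^\top,\qquad
\gamma_h^k=(\Gamma_h^k)^{-1}\sum_{i<k}x_h^i\hat c_h^i,\qquad
\beta_2=\sigma\sqrt{d\log\tfrac{2+2KH}{\delta}}+\sqrt d .
$$

The upper confidence bound on the cost and the width of the confidence interval are

$$
u_h^k(x)=\langle x,\gamma_h^k\rangle+\beta_2\|x\|_{(\Gamma_h^k)^{-1}},\qquad
e_h^k(x)=2\beta_2\|x\|_{(\Gamma_h^k)^{-1}} .
$$

The estimated safe set is $\mathcal A_h^k(s)=\{a:u_h^k(x(s,a))\le\tau\}$. It contains $a_s^0$. Let $X_h^k(s)$ denote its set of offsets.

**Q-function estimation.** Put $\Lambda_h^k=I+\sum_{i<k}\phi_h^i(\phi_h^i)^\top$. For a function $V$ on $\mathcal S$, let

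$$
\hat w_h^k(V)=(\Lambda_h^k)^{-1}\sum_{i<k}\phi_h^i\big(\hat r_h^i+V(s_{h+1}^i)\big).
$$

In episode $k>K'$, the agent sets $V_{H+1}^k=0$. For $h=H,\dots,1$, it computes $w_h^k=\hat w_h^k(V_{h+1}^k)$ and

$$
\begin{aligned}
Q_h^k(s,a)&=\langle\phi(s,a),w_h^k\rangle+\beta_1\|\phi(s,a)\|_{(\Lambda_h^k)^{-1}}+\tfrac H\tau\, e_h^k(x(s,a)),\\
V_h^k(s)&=\min\Big\{H,\max_{a\in\mathcal A_h^k(s)}Q_h^k(s,a)\Big\}.
\end{aligned}
$$

The policy $\pi^k$ maximizes $Q_h^k(s,\cdot)$ over $\mathcal A_h^k(s)$.

## 5. Analysis

**Theorem 5.1 (Regret and safety in both geometries).** Let Assumptions 2.1 and 2.2 hold, let $\delta\in(0,\frac13)$, and choose any

$$
\beta_1\ge6d(H+\sigma)\sqrt{\log(dK/\delta)}.
$$

Suppose that either

- **(i)** Assumption 3.1 holds and $K'=0$; or
- **(ii)** Assumption 3.2 holds and $K\ge K'\ge\max\big\{\frac{8d}{\epsilon^2}\log\frac{dH}{\delta},\ \frac{2d}{\epsilon^2}\big(\frac{16\beta_2^2}{\iota^2}-1\big)\big\}$.

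Write $n=K-K'$ and $B=\beta_1+\beta_2H/\tau$. With probability at least $1-3\delta$, we have $\mathcal A_h^k(s)\subseteq\mathcal A_h^{\rm safe}(s)$ for all $s,h,k$, every action played is safe, and

$$
\mathrm{Regret}(K)\le K'H+2H\sqrt{nH\log\tfrac1\delta}+2BH\sqrt{2nd\log\Big(1+\frac{KL^2}{d}\Big)}. \tag{1}
$$

**Comparison with Theorems 5.1 and 5.4 of Roknilamouki et al. (2025).** Their choice $\beta_1=c_\beta dH\sqrt{\log(dK/(\tau\delta))}$ is admissible with $c_\beta=6(1+\sigma)$. The $\sigma$ in this constant accounts for reward noise. Their star-convex bound is

$$
2H\sqrt{KH\log\tfrac{dKH}{\delta}}+2\Big(\beta_1H+\tfrac{3\beta_2H^2}{\tau L}\Big)\sqrt{2dK\log\big(1+\tfrac Kd\big)} .
$$

Their Local Point bound, in the sharper form given in their Appendix D, is

$$
K'H+2H\sqrt{nH\log\tfrac{dnH}{\delta}}+2\Big(\beta_1H+\tfrac{\beta_2H^2}{\tau}\Big)\sqrt{2nd\log\big(1+\tfrac{2KL^2}d\big)} .
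$$

Both follow from (1) term by term, with the same failure probability and exploration length. The smallest admissible $\beta_1$ does not depend on $\tau$, so the factor $\sqrt{\log(1/\tau)}$ can be dropped.

## 6. Outline of the Proof

This section proves the retraction identity and deduces Theorem 5.1. The other lemmas are proved in full in Appendices B and C.

### Step 1: Decomposition

**Lemma 6.1 (Cost estimates).** There is an event $\mathcal E_1$ of probability at least $1-2\delta$ on which $\|\gamma_h^k-\gamma_h^*\|_{\Gamma_h^k}\le\beta_2$ for all $h,k$, and hence

$$
c_h(x)\le u_h^k(x)\le c_h(x)+e_h^k(x)\qquad(x\in\mathbb R^d). \tag{2}
$$

In case (ii), on the same event,

$$
e_h^k(x)\le\iota\qquad(k>K',\ x\in U,\ \|x\|\le2). \tag{3}
$$

The left inequality in (2), together with the safety of the exploration phase, proves the safety claims.

For the regret, put $y=KL^2/d$. Each episode contributes at most $H$. If $n\le8B^2d\log(1+y)$, the last term of (1) is at least $nH$, and we are done.

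Otherwise $K>8B^2d\log(1+y)$. Multiply by $L^2/d$. Since $B\ge d$ and $L^2\ge1/d$, we have $B^2L^2\ge2$, so $y>16\log(1+y)\ge16y/(1+y)$. Thus $1+y>16$, and in turn $K>8B^2$. From now on we may assume

$$
1+y\ge16,\qquad H\le 2B\le K. \tag{4}
$$

As usual,

$$
\mathrm{Regret}(K)\le K'H+\underbrace{\sum_{k>K'}(V_1^{\pi^*}-V_1^k)(s_1)}_{\mathcal T_1}+\underbrace{\sum_{k>K'}(V_1^k-V_1^{\pi^k})(s_1)}_{\mathcal T_2}. \tag{5}
$$

### Step 2: Controlling the Covering Number

**Lemma 6.2 (Retraction identity).** Let $\rho_h^k(x)=x/\max\{1,u_h^k(x)/\tau\}$. On $\mathcal E_1$, for all $s,h$ and $k>K'$,

$$
X_h^k(s)=\rho_h^k\big(X_h^{\rm safe}(s)\big).
$$

*Proof.* Each point of $X_h^k(s)$ is safe by (2) and is fixed by $\rho_h^k$. This gives one inclusion.

Conversely, take $x\in X_h^{\rm safe}(s)$. If $u_h^k(x)\le\tau$, then $\rho_h^k(x)=x\in X_h^k(s)$. Otherwise $\rho_h^k(x)=\alpha x$ with $\alpha\in(0,1)$, and $u_h^k(\alpha x)=\tau$ by positive homogeneity. It remains to check that $\alpha x\in X(s)$.

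In case (i), this is star-convexity. In case (ii), (2) and (3) give

$$
\alpha\,c_h(x)=c_h(\alpha x)\ge u_h^k(\alpha x)-e_h^k(\alpha x)\ge\tau-\iota>0 .
$$

Hence $\tau-\iota\le c_h(x)\le\tau$ and $\alpha\ge(\tau-\iota)/c_h(x)$, so Assumption 3.2(b) applies. $\square$

The rest of the proof makes no further use of the geometry.

Consider parameters $\omega=(w,p,M,N)$, consisting of two vectors in $\mathbb R^d$ and two $d\times d$ matrices. Let $\|\omega\|$ be the largest of their four norms. Define

$$
\begin{aligned}
\rho_\omega(x)&=x/\max\{1,\langle p,x\rangle+\|Nx\|\},\\
Q_\omega(s,z)&=\langle w,\phi_s^0+z\rangle+\|M(\phi_s^0+z)\|+2H\|Nz\|,\\
V_{h,\omega}(s)&=\operatorname{clip}_{[0,H]}\ \sup_{x\in X_h^{\rm safe}(s)}Q_\omega\big(s,\rho_\omega(x)\big).
\end{aligned}
$$

Let $\mathcal V_h=\{V_{h,\omega}:\|\omega\|\le K\}$ and $\mathcal V_{H+1}=\{0\}$. These classes are deterministic, and the domain of the supremum does not depend on $\omega$. For a general $\omega$, the point $\rho_\omega(x)$ need not be the offset of any action. The formulas make sense regardless, so no feasibility check is needed at the points of a net.

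For $V:\mathcal S\to[0,H]$, put $w_h(V)=\theta_h^*+\int V\,d\mu_h$. By Assumption 2.1,

$$
\langle\phi,w_h(V)\rangle=r_h+\mathbb P_hV,\qquad\|w_h(V)\|\le2H\sqrt d. \tag{6}
$$

**Lemma 6.3 (Covering and uniform concentration).** Each $\mathcal V_h$ has a $(1/K)$-net in the supremum norm with at most $(3K)^{12d^2}$ elements. Moreover, on an event $\mathcal E_2$ of probability at least $1-\delta/2$,

$$
\|\hat w_h^k(V)-w_h(V)\|_{\Lambda_h^k}\le\beta_1\qquad\text{for all }h,k\text{ and all }V\in\mathcal V_{h+1}.
$$

### Step 3: Final Assembly

**Lemma 6.4 (Optimism).** On $\mathcal E_1\cap\mathcal E_2$, for all $h$ and $k>K'$, we have $V_h^k\in\mathcal V_h$ and $V_h^k\ge V_h^{\pi^*}$. In addition, at every $(s,a)$,

$$
\big|\langle\phi,w_h^k\rangle-r_h-\mathbb P_hV_{h+1}^k\big|\le\beta_1\|\phi\|_{(\Lambda_h^k)^{-1}}. \tag{7}
$$

**Lemma 6.5 (Bounding $\mathcal T_2$).** There is an event $\mathcal E_3$ of probability at least $1-\delta/2$ such that, on $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$,

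$$
\mathcal T_2\le2H\sqrt{nH\log(1/\delta)}+2BH\sqrt{2nd\log(1+y)} .
$$

The three events hold together with probability at least $1-3\delta$. On their intersection, Lemma 6.4 gives $\mathcal T_1\le0$. Substituting Lemma 6.5 into (5) proves Theorem 5.1. $\square$

## 7. Conclusion

Under either geometric assumption, the safe set estimated by NCS-LSVI is a radial image of the true safe set. This change of variables restores the fixed domain of maximization on which the unconstrained analysis relies, and it also supplies the optimistic action. The two regret theorems then follow from a single argument.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Amani, S., Alizadeh, M., and Thrampoulidis, C. Linear stochastic bandits under safety constraints. *NeurIPS*, 2019.
- Amani, S., Thrampoulidis, C., and Yang, L. Safe reinforcement learning with linear function approximation. *ICML*, 2021.
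- Hutchinson, S., Turan, B., and Alizadeh, M. Directional optimism for safe linear bandits. *AISTATS*, 2024.
- Jin, C., Yang, Z., Wang, Z., and Jordan, M. I. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.
- Kitamura, T., et al. Provably efficient RL under episode-wise safety in constrained MDPs with linear function approximation. *NeurIPS*, 2025.
- Mhammedi, Z. Efficient projection-free online convex optimization with membership oracle. arXiv:2111.05818, 2021.
- Moradipari, A., Amani, S., Alizadeh, M., and Thrampoulidis, C. Safe linear Thompson sampling with side information. *IEEE Transactions on Signal Processing*, 69, 2021.
- Pacchiano, A., Ghavamzadeh, M., Bartlett, P., and Jiang, H. Stochastic bandits with linear constraints. *AISTATS*, 2021.
- Roknilamouki, A., Ghosh, A., Shi, M., Nourzad, F., Ekici, E., and Shroff, N. B. Provably efficient RL for linear MDPs under instantaneous safety constraints in non-convex feature spaces. *ICML*, PMLR 267:51957–51995, 2025. arXiv:2502.18655.
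- Tabas, D. and Zhang, B. Computationally efficient safe reinforcement learning for power systems. arXiv:2110.10333, 2021.
- Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.
- Zuo, Q., Stradi, F. E., Xue, L., and Vakili, S. Instance-dependent regret for CMDPs with step-wise constraints. arXiv:2610.02520, 2026.

---

Appendix A discusses earlier work. Appendix B states the concentration inequalities and proves Lemma 6.3. Appendix C proves Lemmas 6.1, 6.4 and 6.5.

## A. Related Works

**RL with instantaneous hard constraints.** The closest work is Roknilamouki et al. (2025). The algorithm, the Local Point Assumption and the theorems reproved here are theirs. So is the insight that shrinking toward the safe action stabilizes the estimated safe set once the cost is known to accuracy of order $\iota$. Our net argument and regret recursion follow Jin et al. (2020). Kitamura et al. (2025) and Zuo et al. (2026) treat different problems: episode-wise constraints, and tabular step-wise constraints with violations allowed, respectively.

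**Bandits with instantaneous hard constraints.** Optimism is commonly obtained by shrinking the optimal action and compensating with extra exploration. This idea appears in Moradipari et al. (2021) and Pacchiano et al. (2021), and for MDPs in Amani et al. (2021). Hutchinson et al. (2024) scale an optimistic action into the pessimistic set as a step of their algorithm. Our treatment of the exploration phase follows Amani et al. (2019).

**Radial maps.** The map $\rho$ is a gauge projection, as used in online optimization by Mhammedi (2021). Tabas and Zhang (2021) use a related gauge map to parametrize known convex safe sets by a fixed ball. What we add is Lemma 6.2 and its use as a change of variables in the concentration argument, with the unknown true safe set as the fixed domain.

## B. Bounding the Covering Number

### B.1. Standard inequalities

**Fact B.1 (Abbasi-Yadkori et al., 2011, Theorem 1).** Let $(\mathcal G_i)$ be a filtration. Let $v_i\in\mathbb R^d$ be $\mathcal G_{i-1}$-measurable. Let $\xi_i$ be $\mathcal G_i$-measurable, and centered $R$-sub-Gaussian given $\mathcal G_{i-1}$. Put $G_k=I+\sum_{i<k}v_iv_i^\top$. With probability at least $1-\delta'$, for all $k$,

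$$
\Big\|\sum_{i<k}v_i\xi_i\Big\|_{G_k^{-1}}^2\le R^2\big(\log\det G_k+2\log(1/\delta')\big).
$$

We apply this for a fixed $h$, with $\mathcal G_{i-1}$ the history through the choice of $a_h^i$. If $\|v_i\|\le2L$, the AM–GM inequality gives $\det G_k\le(1+4(k-1)L^2/d)^d$. Since $d\ge2$,

$$
\det G_k\le(2K)^d\quad(k\le K),\qquad\det G_{K+1}\le(1+4y)^d. \tag{8}
$$

**Fact B.2 (Tropp, 2012, Theorem 1.1, at relative deviation $1/2$).** Let $Y_i$ be finitely many independent $m\times m$ symmetric matrices with $0\preceq Y_i\preceq RI$, and let $\kappa=\lambda_{\min}(\sum_i\mathbb EY_i)$. Then

$$
\Pr\Big[\lambda_{\min}\Big(\sum_iY_i\Big)\le\kappa/2\Big]\le m\,e^{-\kappa/(8R)}.
$$

**Fact B.3 (Azuma–Hoeffding).** Suppose that each of $T$ martingale differences lies, given the past, in an interval of length $b$. Their sum exceeds $t>0$ with probability at most $\exp(-2t^2/(Tb^2))$.

### B.2. Proof of Lemma 6.3

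**The net.** Let $\|\omega\|,\|\omega'\|\le K$ and $t=\|\omega-\omega'\|$. Fix $x\in X(s)$, and put $z=\rho_\omega(x)$ and $z'=\rho_{\omega'}(x)$.

Since $\|x\|\le2$, the quantity $\langle p,x\rangle+\|Nx\|$ changes by at most $4t$ between $\omega$ and $\omega'$. The function $v\mapsto1/\max\{1,v\}$ is $1$-Lipschitz, so $\|z-z'\|\le8t$. Also $\|z\|\le2$, and $\|\phi_s^0+z\|\le1$ because $\phi_s^0+z$ is a convex combination of two features. Changing first the parameter and then the point gives

$$
|Q_\omega(s,z)-Q_{\omega'}(s,z')|\le(2+4H)t+(2+2H)K\cdot8t\le38K^2t,
$$

where we used $H\le K$. Taking a supremum over a common set and clipping both preserve this bound. Hence $\|V_{h,\omega}-V_{h,\omega'}\|_\infty\le38K^2t$.

The parameter space has dimension $2d+2d^2\le3d^2$. By volume comparison, its ball of radius $K$ contains a $t$-net of size at most $(1+2K/t)^{3d^2}$. Taking $t=1/(38K^3)$ yields a $(1/K)$-net of $\mathcal V_h$ of size at most $(1+76K^4)^{3d^2}\le(3K)^{12d^2}$.

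**Concentration.** For $V\in\mathcal V_{h+1}$, put

$$
\xi_i(V)=\eta_h^i+V(s_{h+1}^i)-\mathbb P_hV(s_h^i,a_h^i).
$$

For fixed $V$, this variable is conditionally centered and $(\sigma+H/2)$-sub-Gaussian, by Hoeffding's lemma and Hölder's inequality. By (6),

$$
\Lambda_h^k\big(\hat w_h^k(V)-w_h(V)\big)=\sum_{i<k}\phi_h^i\,\xi_i(V)-w_h(V). \tag{9}
$$

Apply Fact B.1 to every $h$ and every function in the net of $\mathcal V_{h+1}$, with $\delta'=\delta/(2H(3K)^{12d^2})$. The resulting bounds hold together on an event $\mathcal E_2$ of probability at least $1-\delta/2$. Write $\ell=\log(dK/\delta)\ge\log6$. By (8) and $H\le K$,

$$
\log\det\Lambda_h^k+2\log\tfrac1{\delta'}\le(d+2+24d^2)\log\tfrac{3K}\delta\le25d^2\big(\ell+\log\tfrac32\big)\le36d^2\ell .
$$

Replacing $V$ by its nearest net point changes each $\xi_i$ by at most $2/K$. It therefore changes the sum in (9) by at most $2$ in Euclidean norm. Take the $(\Lambda_h^k)^{-1}$-norm in (9), and use $\Lambda_h^k\succeq I$ and (6). On $\mathcal E_2$, for every $V\in\mathcal V_{h+1}$,

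$$
\|\hat w_h^k(V)-w_h(V)\|_{\Lambda_h^k}\le6d\big(\sigma+\tfrac H2\big)\sqrt\ell+2+2H\sqrt d\le6d(\sigma+H)\sqrt\ell\le\beta_1.\qquad\square
$$

## C. Proof Steps of Theorem 5.1

### C.1. Proof of Lemma 6.1

This proof does not use (4). We have

$$
\Gamma_h^k(\gamma_h^k-\gamma_h^*)=\sum_{i<k}x_h^i\zeta_h^i-\gamma_h^*.
$$

Apply Fact B.1 for each $h$ with $\delta'=\delta/H$, and use (8) and $d\ge2$. With probability at least $1-\delta$, for all $h,k$,

$$
\|\gamma_h^k-\gamma_h^*\|_{\Gamma_h^k}\le\sigma\sqrt{d\log(2K)+2\log(H/\delta)}+\sqrt d\le\beta_2 .
$$

Cauchy–Schwarz then gives (2).

In case (ii), fix $h$ and view $x_h^i(x_h^i)^\top$, for $i\le K'$, as operators on $U$. They are independent, with norm $\epsilon^2$ and mean $\frac{\epsilon^2}{d-1}I_U$. Since $\epsilon\le1$, we have $K'\ge8d\log(dH/\delta)$. By Fact B.2, their sum is at least $\frac{K'\epsilon^2}{2d}I_U$, except with probability at most $d\,e^{-K'/(8d)}\le\delta/H$.

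Take a union bound over $h$. For $k>K'$, the matrix $\Gamma_h^k$ leaves $U$ invariant, and its eigenvalues on $U$ are at least

$$
1+\frac{K'\epsilon^2}{2d}\ge\frac{16\beta_2^2}{\iota^2}.
$$

For $x\in U$ with $\|x\|\le2$, it follows that $e_h^k(x)\le2\beta_2\cdot2\cdot\frac{\iota}{4\beta_2}=\iota$. $\square$

### C.2. Proof of Lemma 6.4 (Optimism)

Fix $k>K'$ and use backward induction on $h$. Membership and optimism are trivial at $H+1$. Suppose that $V_{h+1}^k\in\mathcal V_{h+1}$ and $V_{h+1}^k\ge V_{h+1}^{\pi^*}$. Lemma 6.3 gives

$$
\|w_h^k-w_h(V_{h+1}^k)\|_{\Lambda_h^k}\le\beta_1.
$$

Together with (6), this yields (7) and $\|w_h^k\|\le\beta_1+2H\sqrt d\le2\beta_1$.

**Optimism at step $h$.** Fix $s$. Let $x^*$ be the offset of $\pi^*(s,h)$, and write $\rho_h^k(x^*)=\alpha x^*$ with $\alpha=1/\max\{1,u_h^k(x^*)/\tau\}$. By Lemma 6.2, $\alpha x^*$ is the offset of some $a'\in\mathcal A_h^k(s)$.

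We claim that $e_h^k(\alpha x^*)\ge(1-\alpha)\tau$. This is clear if $\alpha=1$. Otherwise (2) and $c_h(x^*)\le\tau$ give

$$
\tau=u_h^k(\alpha x^*)\le\alpha\tau+e_h^k(\alpha x^*).
$$

The function $Q_h^{\pi^*}$ is nonnegative, and it is linear in $\phi$ by (6). Since $\phi(s,a')=\alpha\phi(s,\pi^*(s,h))+(1-\alpha)\phi_s^0$, we get $Q_h^{\pi^*}(s,a')\ge\alpha V_h^{\pi^*}(s)$. By (7), the induction hypothesis and the claim,

$$
Q_h^k(s,a')\ge Q_h^{\pi^*}(s,a')+\tfrac H\tau e_h^k(\alpha x^*)\ge\alpha V_h^{\pi^*}(s)+(1-\alpha)H\ge V_h^{\pi^*}(s).
$$

Hence $V_h^k\ge V_h^{\pi^*}\ge0$.

**Membership at step $h$.** Take

$$
\omega=\Big(w_h^k,\ \ \gamma_h^k/\tau,\ \ \beta_1(\Lambda_h^k)^{-1/2},\ \ \tfrac{\beta_2}{\tau}(\Gamma_h^k)^{-1/2}\Big).
$$

Then $\rho_\omega=\rho_h^k$ and $Q_\omega(s,x(s,a))=Q_h^k(s,a)$. Lemma 6.2 gives

$$
\max_{a\in\mathcal A_h^k(s)}Q_h^k(s,a)=\sup_{x\in X_h^{\rm safe}(s)}Q_\omega\big(s,\rho_\omega(x)\big).
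$$

Since $V_h^k\ge0$, clipping at zero has no effect, so $V_h^k=V_{h,\omega}$.

Finally, $\|\gamma_h^k\|\le\sqrt d+\beta_2\le2\beta_2$ on $\mathcal E_1$, and $\Lambda_h^k,\Gamma_h^k\succeq I$. Thus $\|\omega\|\le2B\le K$ by (4), and $V_h^k\in\mathcal V_h$. $\square$

### C.3. Proof of Lemma 6.5 (Bounding $\mathcal T_2$)

**The martingale term.** For $k>K'$, put $D_h^k=\max\{V_h^k,0\}-V_h^{\pi^k}$. This function is determined before episode $k$ and always takes values in $[-H,H]$. The $nH$ variables

$$
m_h^k=\mathbb P_hD_{h+1}^k(s_h^k,a_h^k)-D_{h+1}^k(s_{h+1}^k)
$$

are therefore martingale differences to which Fact B.3 applies with $b=2H$. Their sum is at most $2H\sqrt{nH\log(1/\delta)}$ on an event $\mathcal E_3$ of probability at least $1-\delta^2\ge1-\delta/2$.

**Telescoping.** On $\mathcal E_1\cap\mathcal E_2$ we have $V_h^k\ge0$. The Bellman equation for $\pi^k$ then gives

$$
D_h^k(s_h^k)=\Delta_h^k+m_h^k+D_{h+1}^k(s_{h+1}^k),\qquad
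\Delta_h^k:=V_h^k(s_h^k)-(r_h+\mathbb P_hV_{h+1}^k)(s_h^k,a_h^k).
$$

Hence $\mathcal T_2=\sum_{k>K'}\sum_h(\Delta_h^k+m_h^k)$.

We have $\Delta_h^k\le H$. Using $V_h^k(s_h^k)\le Q_h^k(s_h^k,a_h^k)$ and (7), we also have

$$
\Delta_h^k\le2\beta_1\|\phi_h^k\|_{(\Lambda_h^k)^{-1}}+\tfrac{2\beta_2H}{\tau}\|x_h^k\|_{(\Gamma_h^k)^{-1}}.
$$

Both coefficients are at least $2H$, so the inequality remains true when each norm is capped at $\frac12$:

$$
\Delta_h^k\le2\beta_1\min\big\{\tfrac12,\|\phi_h^k\|_{(\Lambda_h^k)^{-1}}\big\}+\tfrac{2\beta_2H}{\tau}\min\big\{\tfrac12,\|x_h^k\|_{(\Gamma_h^k)^{-1}}\big\}. \tag{10}
$$

**Final step.** We use the elliptical potential argument, as in Abbasi-Yadkori et al. (2011). Fix $h$, and let $(v_k,G_k)$ be either $(\phi_h^k,\Lambda_h^k)$ or $(x_h^k,\Gamma_h^k)$. With $t_k=\|v_k\|_{G_k^{-1}}^2$, we have $\det G_{k+1}=(1+t_k)\det G_k$.

For $t\ge0$, $\min\{\frac14,t\}\le\frac54\log(1+t)$. By (4), $1+4y\le4(1+y)\le(1+y)^{3/2}$. Thus (8) gives

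$$
\sum_{k\le K}\min\{\tfrac14,t_k\}\le\tfrac54\log\det G_{K+1}\le\tfrac54\,d\log(1+4y)\le2d\log(1+y).
$$

By Cauchy–Schwarz, each capped norm in (10) sums over $k>K'$ to at most $\sqrt{2nd\log(1+y)}$. Summing over $h$ gives

$$
\sum_{k>K'}\sum_{h=1}^H\Delta_h^k\le2BH\sqrt{2nd\log(1+y)} .
$$

Adding the martingale term proves the lemma. $\square$
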